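\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\title[The Radius of Attraction of Projected Power Iterations]
{The Radius of Attraction of Projected Power Iterations in Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
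We determine, up to constant factors, how accurate a measurement-dependent initial estimate must be for the projected power method to synchronize $n$ permutations of $m$ objects. Pairs are observed with probability $p$, and an observation is replaced by a uniform permutation with probability $1-\pi_0$. For $m\le np$ and $\min\{m\,np\pi_0^2,np\pi_0\}\ge(\log n)^3$, the radius of attraction in block error has order $\min\{1,np\pi_0/\Psi\}$, where
\[
\Psi=\sqrt{np\log m}+\frac{m\log m}{\log(2+m^2\log m/(np))}.
\]
The main part is the counterexample. When $np\pi_0=o(\Psi)$, we construct an estimate with vanishing block error whose first update has error $1-o(1)$ and whose later iterates all have error $1/2+o(1)$, however ties are broken. Huroyan and Lerman proved recovery from the whole majority basin when $m=o(np\pi_0^2)$, and asked whether $m$ can be replaced by $\log m$. For this basin-uniform guarantee the answer is yes when $m^2\log m=O(np)$, and no beyond that range.
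\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ lists of the same $m$ objects, each written in an unknown order $P_i\in\Perm(m)$. In permutation synchronization one is given unreliable measurements of the matchings $P_iP_j^\top$ and must find the orders up to a common relabeling. The projected power method (PPM) improves an estimate by letting the neighbors of each list vote on its labels and solving an assignment problem for the votes.

We work in the uniform corruption model, in which a pair is observed with probability $p$, and an observation is correct with probability $\pi_0$ and uniformly random otherwise. Initial estimates are normally computed from the measurements that PPM then reuses. A guarantee that treats the initializer as a black box must therefore hold for all sufficiently accurate estimates at once. This paper finds the accuracy that such a guarantee requires.

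\head{Previous works}
Chen and Cand\`es~\cite{CC} analyzed PPM for cyclic alignment. Liu, Yue, and So~\cite{LYS} and Gao and Zhang~\cite{GZ} proved local convergence of related iterations for permutations under additive noise. Ling~\cite{Ling} analyzed spectral rounding under uniform corruption.

The closest work is that of Huroyan and Lerman~\cite{HL}. They consider the \emph{majority basin}, the set of estimates with at most $(1/2-\epsilon)n$ wrong blocks. An estimate in this basin that is independent of the data becomes exact in one update if $\min\{m\,np\pi_0^2,np\pi_0\}\ge C\log n$. To cover all estimates in the basin simultaneously they also assume $m=o(np\pi_0^2)$, and they ask whether $\log m$ could take the place of $m$ here. They note that an initialization with error exactly $1/2$ can fail.

Our construction uses bisections of a random weighted graph in which almost all vertices strongly prefer their own side. Building on Gamarnik and Li~\cite{GL}, Dandi, Gamarnik, and Zdeborov\'a~\cite{DGZ} find such bisections with a fraction of exceptions that tends to zero as the degree $\Delta$ grows. Minzer, Sah, and Sawhney~\cite{MSS} remove all exceptions in $G(n,1/2)$. Both papers identify the optimal margin, subject to numerical verification. We need an exceptional fraction $o(\Delta^{-1/2})$ at all densities. We prove this for a smaller margin, without numerical input.

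\head{Main results}
Let $\delta_k$ be the aligned fraction of wrong blocks after $k$ updates. Let $\delta_\star$ be the largest initial error up to which every estimate leads to exact recovery. Assume $2\le m\le np$ and $\min\{m\,np\pi_0^2,np\pi_0\}\ge(\log n)^3$. Corollary~\ref{cor:radius} states that, with high probability,
\begin{equation}\label{eq:main}
\delta_\star\asymp\min\Bigl\{1,\frac{np\pi_0}{\Psi}\Bigr\},
\qquad
\Psi:=\sqrt{np\log m}+\frac{m\log m}{\log\bigl(2+m^2\log m/(np)\bigr)}.
\end{equation}
The upper bound is Theorem~\ref{th:failure}. If $np\pi_0\le c\Psi$, there is an initialization with
\[
\delta_0\le C\,\frac{np\pi_0}{\Psi},\qquad
\delta_1=1-o(1),\qquad
\sup_{k\ge2}\bigl|\delta_k-\tfrac12\bigr|=o(1).
\]
The lower bound is Theorem~\ref{th:recovery}. It also shows that the whole majority basin leads to exact recovery once $np\pi_0\ge C_\epsilon\Psi$.

The scale $\Psi$ comes from a random assignment problem. It is the number of extra votes that one wrong block can deliver to prescribed targets by fitting its permutation to the corrupted measurements. Each target block needs about $np\pi_0$ votes to change, so a fraction $np\pi_0/\Psi$ of wrong blocks can change all blocks. We use these votes to displace two objects in every list. In the next update the two objects return to their pair of positions, in an order that we control. We choose an order that PPM cannot repair.

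\head{Signal scales and scope}
If $m^2\log m=O(np)$, then $\Psi\asymp\sqrt{np\log m}$. The threshold for recovery from the whole majority basin is then $np\pi_0^2\asymp\log m$. Thus $m$ can be replaced by $\log m$, and by nothing of smaller order.

If $m^2\log m\gg np$, then $\Psi\gg\sqrt{np\log m}$, and the replacement fails. For $m\ge(np)^{1/2+c}$ the threshold is $np\pi_0\asymp m$. In particular, for small fixed $\pi_0$, the condition $m=o(np)$ of~\cite{HL} cannot be relaxed to $m=O(np)$.

For example, take $p=1$, $m=n^{0.9}$, and $\pi_0=n^{-0.2}$, so that $np\pi_0^2=n^{0.6}$. An independent estimate with $49\%$ wrong blocks becomes exact in one update. Yet some estimate with error $O(n^{-0.1})$ never recovers.

These results concern worst-case initializations. They do not decide the behavior of the trajectory started from the spectral estimate. As in~\cite{HL}, a block counts as wrong if any of its rows is wrong, and our trapped iterates essentially confuse only two objects. We do not determine the constants in~\eqref{eq:main}.

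\head{Structure of this paper}
Sections~\ref{sec:setting} and~\ref{sec:ppm} define the model, the iteration, and the radius. Section~\ref{sec:theory} proves the recovery theorem and then constructs the counterexample. Appendix~\ref{sec:appendix} proves the result on bisections.

\section{Mathematical Setting for Permutation Synchronization}\label{sec:setting}

For $i<j$, take independent $A_{ij}\sim\mathrm{Bernoulli}(p)$, $C_{ij}\sim\mathrm{Bernoulli}(\pi_0)$, and uniform $m\times m$ permutation matrices $U_{ij}$. Extend $A$ and $C$ symmetrically, with $A_{ii}=0$, and put $U_{ji}=U_{ij}^\top$. The measurement matrix $L\in\mathbb R^{nm\times nm}$ has blocks
\[
L_{ij}=G_{ij}P_iP_j^\top+W_{ij},\qquad
G_{ij}:=A_{ij}C_{ij},\qquad
W_{ij}:=A_{ij}(1-C_{ij})U_{ij}.
\]
We call $\{i,j\}$ a \emph{corrupted edge} if $W_{ij}\ne0$. An \emph{estimate} is a stack $Q\in\mathbb R^{nm\times m}$ of blocks $Q_1,\dots,Q_n\in\Perm(m)$. Its block error is
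\[
\delta(Q):=\min_{R\in\Perm(m)}\frac1n\,\bigl|\{i:Q_iR\ne P_i\}\bigr|.
\]

\section{Projected Power Method}\label{sec:ppm}

An \emph{update} of $Q$ is an estimate $Q^+$ such that
\[
Q_i^+\in\operatorname*{argmax}_{R\in\Perm(m)}\langle R,(LQ)_i\rangle,\qquad i\in[n].
\]
Repeated updates give a trajectory $(Q^{(k)})_{k\ge0}$, and we write $\delta_k=\delta(Q^{(k)})$.

\begin{definition}[Radius of attraction]
Given a tie-breaking rule, $\delta_\star$ is the supremum of the numbers $\delta\in[0,1]$ such that every trajectory with $\delta_0\le\delta$ has $\delta_k=0$ for all large $k$.
\end{definition}

Our statements hold for all choices of maximizers. We may therefore conjugate $L$ by $\operatorname{diag}(P_1,\dots,P_n)$ and assume that $P_i=I$ for all $i$. We write $P$ for the stack of identities. For the same reason, an initial estimate may be taken to be optimally aligned with $P$.

\section{Theoretical Analysis}\label{sec:theory}

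Section~\ref{sec:recovery} proves recovery inside the radius. The counterexample is then built backwards in time: the trap in Section~\ref{sec:trap}, the first iterate in Section~\ref{sec:steer}, and the initialization in Section~\ref{sec:failure}.

\subsection{Definitions and Assumptions}

Set
\[
d=np,\quad D=np\pi_0,\quad s=d/m,\quad \ell=\log m,\quad
\theta=p\pi_0,\quad \rho=p(1-\pi_0),
\]
and $\mu^2=\min\{D^2/s,D\}=\min\{m\,np\pi_0^2,np\pi_0\}$. The following is assumed throughout Section~\ref{sec:theory}.

\begin{assumption}[Scaling]\label{ass}
The parameters may depend on $n$, and satisfy $2\le m\le d$ and $\mu^2\ge(\log n)^3$.
\end{assumption}

Thus $s\ge1$, $\log n\le\mu^{2/3}$, and $\sqrt{(s+D)\log n}=o(D)$. Define
\[
g(t):=\sqrt{t\ell}+\frac{\ell}{\log(2+\ell/t)},\qquad\text{so that}\qquad \Psi=m\,g(d/m^2).
\]
The function $g$ increases, $g(t)/t$ decreases, and $1/2\le g(1/m)\le2$. Hence $m/2\le\Psi\le2d$. Considering $t\ge\ell$ and $t<\ell$ separately gives
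\begin{equation}\label{eq:g}
g(t)\log\bigl(1+g(t)/t\bigr)\asymp\ell\qquad(t>0).
\end{equation}

A tilde denotes centering, as in $\wt L=L-\EE L$, and $J=\one\one^\top/m$. We write $\dist(Q,Q')$ for the number of rows in which two estimates differ. For $R\in\Perm(m)$, let $|R|$ be the number of rows in which $R$ differs from $I$. A \emph{pattern} is a matrix in $\{0,1\}^{nm\times m}$ whose blocks each have at most one $1$ in every row and column.

The constants $c,C>0$ may change from line to line, and are absolute unless subscripted. We take $n$ large, and ``with high probability'' means with probability $1-o(1)$.

\subsection{Supporting Lemmas}

The first two lemmas bound the effect of an arbitrary estimate. The last two bound from below what can be gained by adapting to the noise.

\begin{lemma}[Uniform noise bounds]\label{lem:noise}
With high probability, all of the following hold.
\begin{enumerate}
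\item[(a)] The degrees of $A$ are at most $2d$, and those of $G$ are $(1+o(1))D$. Also $\|\wt A\|_2\le C\sqrt d$, $\|\wt G\|_2\le C\sqrt D$, and $\|\wt WP\|_{\max}=o(D)$.
\item[(b)] If $Q$ differs from $P$ in at most $t$ blocks, where $t\ge n/m$ is an integer, then
\[
\sum_i\|(\wt W(Q-P))_i\|_{\max}\le Ct\Psi.
\]
\item[(c)] If a pattern $E$ has at most $w$ ones, lying in at most $t$ blocks, and a pattern $F$ has at most $r\le w$ ones, then
\[
|\langle F,\wt WE\rangle|\le C\bigl(\sqrt{srtw\log n/n}+w\log n\bigr).
\]
\item[(d)] If $|T|,|T'|\le w$, then $|\one_T^\top\wt G\one_{T'}|\le Cw\bigl(\sqrt{Dw\log n/n}+\log n\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \cite[Theorem~5.2]{LR}, the centered adjacency matrix of $G(n,q)$ has norm $O(\sqrt{nq})$ with high probability when $nq\ge\log n$. The other claims follow from Bernstein's inequality and a union bound.

(b) Fix $t$, $Q$, and one entry and one sign in each block. The signed sum of the chosen entries of $\wt W(Q-P)$ is a sum of independent centered terms, one per unordered pair. These terms are bounded by $C$ and have total variance at most $Cts$. By Bennett's inequality and~\eqref{eq:g}, the sum exceeds $\kappa t\Psi$, where $\kappa\ge1$, with probability at most
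\[
\exp\bigl(-c\kappa t\Psi\log(1+\Psi/s)\bigr)\le e^{-c\kappa tm\ell}.
\]
There are at most $2^n(m!)^t(2m^2)^n\le e^{Ctm\ell}$ choices. Take $\kappa$ large and sum over $t$.

(c) Fix $E$ and $F$. The matrix $F_iE_j^\top$ is a partial permutation matrix with $r_{ij}$ ones, where $\sum_{i,j}r_{ij}\le rt$. The $q$th factorial moment of $\zeta_{ij}=\langle F_iE_j^\top,W_{ij}\rangle$ is at most $\rho(r_{ij}/m)^q\le pr_{ij}/m$. A $q$-set has at most $q!$ partitions, so $\EE\zeta_{ij}^q\le q!\,pr_{ij}/m$. Apply the moment form of Bernstein's inequality to the sums over $i<j$ and over $i>j$. A union bound over at most $n^{8w}$ pairs of patterns, and over $r,t,w$, gives the claim.

(d) Use Bernstein's inequality with variance at most $2\theta w^2$, and a union bound over $n^{O(w)}$ pairs of sets.
\end{proof}

\begin{lemma}[Contraction of the number of wrong rows]\label{lem:rows}
Fix $\epsilon>0$ and work on the event of Lemma~\ref{lem:noise}. Let $Q$ differ from $P$ in at most $w$ rows and at most $t\le n$ blocks. Put $\bar Q=\frac1n\sum_jQ_j$ and
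$\mathcal I=\{i:\langle\bar Q,I-Q_i^+\rangle\ge\epsilon|Q_i^+|\}$. Then
\[
w^+:=\sum_{i\in\mathcal I}|Q_i^+|
\le C_\epsilon w\log n\Bigl(\frac1D+\frac{ts}{nD^2}\Bigr)
\le C_\epsilon w\mu^{-4/3}.
\]
If $t\le(1/2-\epsilon)n$, then $\mathcal I=[n]$.
\end{lemma}

\begin{proof}
Let $F_i=Q_i^+-I$ for $i\in\mathcal I$ and $F_i=0$ otherwise. Then $F$ has $2w^+$ nonzero entries, and optimality gives $\langle F,LQ\rangle\ge0$. We have
\[
((\EE L)Q)_i=D\bar Q-\theta Q_i+(n-1)\rho J,\qquad \|\wt LP\|_{\max}=o(D).
\]
Consequently $\langle F,\wt L(Q-P)\rangle\ge\epsilon Dw^+/2$. This settles the case $w=0$.

Otherwise put $r=\min\{w,w^+\}$, and keep the $r$ entries of $F$ that contribute most to this inner product. The resulting matrix and $Q-P$ are both differences of two patterns. Since $\wt L=\wt G\otimes I+\wt W$, Lemma~\ref{lem:noise}(a),(c) gives
\[
\epsilon Dr/4\le C\bigl(\sqrt{Drw}+\sqrt{srtw\log n/n}+w\log n\bigr).
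\]
So $r$ obeys the asserted bound. That bound is less than $w$, and therefore $r=w^+$. The last claim follows from $\langle\bar Q,I-R\rangle\ge(1-2t/n)|R|$.
\end{proof}

The next lemma is a form of the standard greedy bound for random assignment; compare~\cite{RS,LM}.

\begin{lemma}[Assignment gain]\label{lem:assign}
Let $m$ be large, $M=\lfloor(m-2)/4\rfloor$, and $N_0=\lceil13s\rceil$. Throw $N_0$ balls of each of $M$ colors independently and uniformly into $M$ bins. Choose, uniformly among the maximizers, a bijection from bins to colors that maximizes the number of balls whose bin receives their color. Then each ball's bin receives that ball's color with probability $1/M+b$, where $b\ge c\Psi/d$.
\end{lemma}

\begin{proof}
Put $t=N_0/M\asymp d/m^2$. Let $Y$ be the largest load of one color among a given set of at least $M/2$ bins. We claim that $\EE Y\ge t+cg(t)$.

Fix a small $\kappa>0$ and put $y=\kappa g(t)$. If $y<1$, then $t=o(1)$ as $m\to\infty$, whereas $\EE Y\ge1/2$. Otherwise $\max\{1,\sqrt t\}\le y\le N_0/4$. By Stirling's formula and~\eqref{eq:g}, a given load is at least $t+y$ with probability at least $e^{-Cy\log(1+y/t)}\ge m^{-1/2}$. Multinomial loads are negatively associated~\cite{JP}, so
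\[
\Prob(Y<t+y)\le(1-m^{-1/2})^{M/2}=o(1).
\]
A single load has variance at most $t$, so Cauchy--Schwarz gives $\EE(t-Y)_+=o(\sqrt t)$. This proves the claim.

Give each of the first $\lfloor M/2\rfloor$ colors its fullest free bin, and assign the other colors without looking at their balls. The expected number of matched balls is at least $N_0+cMg(t)$. By symmetry among the $MN_0$ balls, $b\ge cg(t)/N_0\ge c\Psi/d$.
\end{proof}

\begin{lemma}[A moderately rare surplus]\label{lem:tilt}
There is an absolute $\kappa_0>0$ with the following property. Fix $0<\kappa\le\kappa_0$, let $m\to\infty$, and let $N\ge m\ell^{-O(1)}$. Let $\xi_1,\dots,\xi_N\in\{0,\pm1,\pm2\}$ be independent and symmetric, with $\Prob(\xi_i\ne0)\le5/m$. Suppose that $\Prob(\xi_i=1)\ge1/m$ for at least half of the indices. Put $\Lambda=\kappa g(N/m)$. Then, with probability at least $m^{-1/8}$,
\begin{equation}\label{eq:surplus}
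\Lambda\le\sum_i\xi_i\le2\Lambda
\qquad\text{and}\qquad
\sum_i(\xi_i)_-\le20N/m.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=N/m$. Then $t+\Lambda=o(\Lambda^2)$ and $\Lambda/t\le\ell^{O(1)}$. Tilt the law by $\exp(\lambda\sum\xi_i)$ with $\lambda\ge0$. If $e^{2\lambda}\le m$, then $1\le\EE e^{\lambda\xi_i}\le6$, and the tilted mean of the sum is at least $t\sinh(\lambda)/6$. Hence this mean equals $3\Lambda/2$ for some $\lambda\le\log(1+18\Lambda/t)$.

Under this tilt, $\sum(\xi_i)_-$ has mean at most $5t$, and $\sum\xi_i$ has variance $O(t+\Lambda)$. By the inequalities of Markov and Chebyshev, \eqref{eq:surplus} has tilted probability at least $1/2$. By~\eqref{eq:g}, its original probability is at least $\frac12e^{-2\lambda\Lambda}\ge\frac12e^{-C\kappa\ell}$.
\end{proof}

\subsection{Contraction and Exact Recovery inside the Radius}\label{sec:recovery}

The proof of part (i) below uses the decomposition of~\cite{HL}, with Lemma~\ref{lem:noise}(b) in place of their Frobenius bound.

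\begin{theorem}[Uniform recovery]\label{th:recovery}
Fix $\epsilon\in(0,1/2)$. With high probability, every trajectory with $\delta_0\le1/2-\epsilon$ satisfies the following.
\begin{enumerate}
\item[(i)] $\displaystyle\delta_1\le C_\epsilon\frac\Psi D\,\delta_0+C_\epsilon\frac{\Psi}{mD}$, and the last term is $o(1)$.
\item[(ii)] If also $\delta_0\le c_\epsilon D/\Psi$, then $\sup_{k\ge2}\delta_k=o(1)$, and $\delta_k=0$ for all $k\ge2+\log n/\log\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be the set of wrong blocks of the aligned estimate $Q=Q^{(0)}$. Suppose that
\[
|(\wt G\one_T)_i|\le\epsilon D/4
\qquad\text{and}\qquad
\|(\wt W(Q-P))_i\|_{\max}\le\epsilon D/4.
\]
For $R\ne I$, the uncorrupted edges contribute at least $((G\one)_i-2(G\one_T)_i)|R|\ge\epsilon D|R|$ to $\langle(LQ)_i,I-R\rangle$. The corrupted edges contribute at most $(\epsilon/2+o(1))D|R|$ in absolute value. Hence $Q_i^{(1)}=I$.

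By Lemma~\ref{lem:noise}(a), the first condition fails for at most $C_\epsilon|T|/D$ indices. By part (b), the second fails for at most $C_\epsilon(|T|+n/m)\Psi/D$ indices. Since $\Psi/m\le g(s)=o(D)$, this proves (i).

For (ii), take $c_\epsilon$ so small that $Q^{(1)}$ differs from $P$ in at most $n/4$ blocks. Lemma~\ref{lem:rows}, with $t=\delta_0n$ and $w=mt$, gives
\[
\dist(Q^{(1)},P)\le C_\epsilon n\log n\Bigl(\frac{\delta_0m}D+\frac{\delta_0^2d}{D^2}\Bigr)\le C_\epsilon n\log n,
\]
because $m$ and $\sqrt d$ are at most $2\Psi$. A second application gives $\dist(Q^{(2)},P)\le C_\epsilon n\mu^{-2/3}=o(n)$. By induction, each further update divides this distance by at least $\mu$.
\end{proof}

\subsection{A Trapping Region}\label{sec:trap}

From here through the proof of Theorem~\ref{th:failure}, assume that $D\le c_*\Psi$ for a small absolute constant $c_*$. Then $\pi_0\le2c_*$. Moreover, $D\le2\sqrt{d\ell}$ or $D\le3m\ell$. In either case
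\begin{equation}\label{eq:mlarge}
\mu^2\le4m\ell,\qquad\text{and hence}\qquad m\ge(\log n)^2/4.
\end{equation}
Call $x\in\{\pm1\}^n$ \emph{balanced} if $|\sum_ix_i|\le1$. The following result is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}[Gapped bisections]\label{prop:gap}
There is an absolute $h>0$ with the following property. Let $K$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose that its upper entries are i.i.d., lie in $[-2,2]$, and have variance $\Delta/n$, where $\Delta\to\infty$. With high probability, some balanced $x$ satisfies $x_i(Kx)_i\ge h\sqrt\Delta$ for all but $n\Delta^{-2/3}$ indices $i$.
\end{proposition}

Let $v=e_1-e_2$, and let $\tau=I-vv^\top$ be the transposition of $1$ and $2$. We apply the proposition to $K_{ij}=v^\top L_{ij}v$. Its variance is $4\theta(1-\theta)+4\rho/(m-1)$. Hence
\[
\Delta\asymp D+s,\qquad \Delta\ge c\mu^2,\qquad D\le C\mu\sqrt\Delta.
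\]
Call the upper left $2\times2$ submatrix of $L_{ij}$ its \emph{corner}. Choose a balanced $x$ as a function of the corners, satisfying the conclusion of the proposition whenever possible. Put $X_i=I$ if $x_i=1$ and $X_i=\tau$ otherwise. Set $w_0=\lceil n\mu^{-5/4}\rceil$.

\begin{proposition}[Invariance]\label{prop:trap}
With high probability, $\dist(Q,X)\le w_0$ implies $\dist(Q^+,X)\le w_0$, for every $Q$ and every update $Q^+$.
\end{proposition}

\begin{proof}
\head{Step 1: Reduction to two objects}
Put $Z_i(Q)=x_iv^\top(LQ)_iv$. Suppose that $\dist(Q,P)\le4n$, and that $\bar Q$ is entrywise within $o(1)$ of either $(I+\tau)/2$ or $\operatorname{diag}(0,0,1,\dots,1)$. We claim that
\begin{equation}\label{eq:confine}
\dist(Q^+,X)\le2\,|\{i:Z_i(Q)\le0\}|+o(w_0).
\end{equation}
A permutation $R\notin\{I,\tau\}$ moves at least $|R|/3$ of the indices $3,\dots,m$. Hence $\langle\bar Q,I-R\rangle\ge|R|/4$. Such an $R$ differs from $X_i$ in at most $2|R|$ rows. By Lemma~\ref{lem:rows}, the blocks with $Q_i^+\notin\{I,\tau\}$ contribute $O(n\mu^{-4/3})=o(w_0)$ to the distance. Any other block equals $X_i$ if $Z_i(Q)>0$. This proves~\eqref{eq:confine}.

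\head{Step 2: Stability of the margins}
Let $\dist(Q,X)\le w_0$, so that Step~1 applies, and put $E=Q-X$. We have $Z_i(X)=x_i(Kx)_i\ge h\sqrt\Delta$ for all but $o(w_0)$ indices. The contribution of $(\EE L)E$ to $Z_i(Q)$ is $O(\theta w_0)=o(\sqrt\Delta)$.

Suppose that $|v^\top(\wt LE)_iv|\ge h\sqrt\Delta/2$ for at least $w_0/4$ indices. Then one can fix a corner entry, a sign, and a set of between $w_0/32$ and $w_0$ indices on which that signed entry of $(\wt LE)_i$ is at least $h\sqrt\Delta/8$. By Lemma~\ref{lem:noise}(c),(d), the sum of these entries is at most
\[
Cw_0\bigl(\sqrt{\Delta w_0\log n/n}+\log n\bigr)=o(w_0\sqrt\Delta),
\]
a contradiction. Thus~\eqref{eq:confine} gives $\dist(Q^+,X)\le(1/2+o(1))w_0$.
\end{proof}

\subsection{Steering into the Trapping Region}\label{sec:steer}

Let $M=\lfloor(m-2)/4\rfloor$. Fix disjoint sets $S_1,\dots,S_4\subset\{3,\dots,m\}$ of size $M$, and write $S_a=\{\sigma_a(1),\dots,\sigma_a(M)\}$. For an \emph{option} $\omega\in[M]$, let $R_\omega$ be the product of the transpositions $(1\ \sigma_1(\omega))$ and $(2\ \sigma_2(\omega))$. The first iterate will have blocks $R_{\omega_j}$. Define
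\[
\xi_{ij}(\omega):=x_iv^\top L_{ij}R_\omega v
=x_iv^\top L_{ij}\bigl(e_{\sigma_1(\omega)}-e_{\sigma_2(\omega)}\bigr).
\]
This vanishes unless $\{i,j\}$ is a corrupted edge.

For a corrupted edge and $a\in\{1,2\}$, let $u_{ij}^a$ be the position of the $1$ in row $a$ of $U_{ij}$. Call the ordered pair $(i,j)$ \emph{active} if its edge is corrupted, $u_{ij}^1\in S_3$, and $u_{ij}^2\in S_4$. Let $\mathcal G\subset\Perm(m)$ be the group that permutes $S_3$ and $S_4$ separately and fixes all other points.

\begin{proposition}[Choice of the first iterate]\label{prop:steer}
Using auxiliary randomness, one can choose options $\omega_1,\dots,\omega_n$ with the following properties.
\begin{enumerate}
\item[(a)] No option is used more than $6n/m$ times.
\item[(b)] The vector $(\omega_j)$ is independent of the set of active pairs. It is unchanged if the $U_{ij}$ are multiplied on either side by elements of $\mathcal G$.
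\item[(c)] With high probability, $\sum_ix_i\xi_{ij}(\omega_j)>0$ for every $j$.
\item[(d)] With high probability, $\sum_j\xi_{ij}(\omega_j)>0$ for all but $nm^{-2/3}$ indices $i$.
\end{enumerate}
\end{proposition}

Property (d) will place the second iterate in the trap, and (c) will make the first iterate reachable. To obtain (d), we reserve a few indices $j$ to repair the failures left by the others. This idea comes from the work of Kim and Roche~\cite{KR} on the binary perceptron.

\begin{proof}
Put $\nu=\ell^{-\gamma}$ for a large absolute constant $\gamma$, and $\eta=\nu^2\ell^{-3}$. Call the last $\lceil\nu n\rceil$ indices \emph{late} and the others \emph{early}. By~\eqref{eq:mlarge}, $\eta d\gg\log n$.

\head{Step 1: Conditioning}
Call a corrupted edge \emph{regular} if its corner is zero, and let $V_\pm=\{i:x_i=\pm1\}$. With high probability, every vertex has
\begin{itemize}
\item at most $2d$ observed neighbors, at most $2\nu d$ of them late;
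\item at least $d/4$ early and at least $\nu d/2$ late regular neighbors;
\item at least $d/4$ regular neighbors in each of $V_+$ and $V_-$.
\end{itemize}
These are Chernoff bounds. For the last one, first condition on the corners. With high probability each vertex has at most $n/10$ nonzero corners, and the pairs with zero corner are independently regular with probability at least $0.9p$.

Now condition on $A$, $C$, and the corners, subject to these properties and to $\|\wt A\|_2\le C\sqrt d$. Given its corner, the first two rows of a uniform permutation matrix are independent of its first two columns. Hence the arrays $\mathbf u_j=(u_{ij}^a)_{i,a}$, $j\in[n]$, are independent. For each edge, the undetermined positions are uniform distinct elements of $\{3,\dots,m\}$.

\head{Step 2: Choosing one option}
We choose $\omega_1,\dots,\omega_n$ in order. Before looking at $\mathbf u_j$, we specify disjoint \emph{groups} $H,F_+\subset V_+$ and $F_-\subset V_-$ of regular neighbors of $j$. They will satisfy $|H|\ge d/8$, and each $F_\pm$ will be empty or of size at least $\eta d$. Let $\mathcal R$ be the set of remaining corrupted neighbors.

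Examine, in uniformly random order, the $\lfloor m/100\rfloor$ options used least so far, with ties in usage broken by index. Accept the first option for which the variables $\xi_{ij}(\omega)$ satisfy
\begin{itemize}
\item \eqref{eq:surplus} on $H$, with $\kappa=\kappa_0$;
\item \eqref{eq:surplus} on each nonempty $F_\pm$, with $\kappa=\kappa_0/100$;
\item $|\sum_{i\in\mathcal R}x_i\xi_{ij}(\omega)|\le10\sqrt s$.
\end{itemize}
If none is accepted, take the first one examined.

An option is used at most $1+n/(M-m/100)\le6n/m$ times, which is (a). Even given the active pairs and the past, the law of $\mathbf u_j$ is invariant under permutations of the options. So $\omega_j$ is conditionally uniform on a set determined by $\omega_1,\dots,\omega_{j-1}$. The rule never distinguishes positions within $S_3$ or $S_4$. This proves (b). An accepted option satisfies
\[
\sum_ix_i\xi_{ij}(\omega)\ge\kappa_0g(s)/8-\kappa_0g(s)/25-10\sqrt s>0.
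\]

To examine $\omega$, reveal only which $u_{ij}^a$ equal $\sigma_1(\omega)$ and which equal $\sigma_2(\omega)$. Given the earlier examinations, the variables $\xi_{ij}(\omega)$ are independent over $i$, symmetric, and nonzero with probability at most $5/m$. For a regular neighbor with neither position yet revealed, the value $1$ has probability at least $1/m$.

Except with probability $3e^{-c\eta d}$, at least half of every group remains unrevealed throughout. The condition on $\mathcal R$ always has conditional probability at least $1/2$, by Chebyshev's inequality. While half of every group is unrevealed, Lemma~\ref{lem:tilt} therefore gives acceptance probability at least $m^{-3/8}/2$. So no option is accepted with probability at most $3e^{-c\eta d}+e^{-cm^{5/8}}=o(1/n)$. This proves (c).

\head{Step 3: Moments of the chosen votes}
Put $\xi_{ij}=\xi_{ij}(\omega_j)$ if an option is accepted at $j$, and $\xi_{ij}=0$ otherwise. Expectations in this step are conditional on the past before $j$. Write $b_{ij}=\EE\xi_{ij}$.

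The members of a group of size $N$ are exchangeable. By~\eqref{eq:surplus}, each satisfies
\[
b_{ij}\ge c\,g(N/m)/N,\qquad \EE(\xi_{ij})_-\le20/m.
\]
At each examination, the condition on $\mathcal R$ is sign-symmetric, has probability at least $1/2$, and involves variables independent of the groups. Hence $b_{ij}=0$ and $\EE(\xi_{ij})_-\le20/m$ for $i\in\mathcal R$. Bounding $e^{-\lambda\xi}$ by its chords on $[-2,0]$ and $[0,2]$, we obtain for every corrupted edge and every $\lambda\ge0$
\begin{equation}\label{eq:mgf}
\EE e^{-\lambda\xi_{ij}}\le\exp\Bigl(\frac{20}m(\cosh2\lambda-1)-\frac{b_{ij}}2(1-e^{-2\lambda})\Bigr).
\end{equation}

\head{Step 4: Early indices}
For early $j$, let $H$ and $F_-$ consist of all regular neighbors in $V_+$ and $V_-$ respectively, and let $F_+$ be empty. Then $b_{ij}\ge cg(s)/d$ on every regular edge. Put $Z_i'=\sum_{j\text{ early}}\xi_{ij}$. By~\eqref{eq:mgf}, there is $\Lambda_0=cg(s)$ such that
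\[
\EE e^{-\lambda Z_i'}\le\exp(Cs\lambda^2-2\Lambda_0\lambda),\qquad0\le\lambda\le1.
\]
Since $s\ge1$, we have $\Lambda_0\ge c(\sqrt{s\ell}+\ell/\log\ell)$. Optimizing over $\lambda$ for the first bound below, and taking $\lambda=s^{-1/2}$ for the second, gives
\[
\Prob(Z_i'\le\Lambda_0)\le e^{-c\ell/\log\ell}=o(\eta),
\qquad
\Prob(Z_i'\le-\ell\sqrt s)\le C/m.
\]
With high probability, the set $B=\{i:Z_i'\le\Lambda_0\}$ thus has size at most $\eta n$.

\head{Step 5: Late indices}
Condition on the early choices, with $|B|\le\eta n$. Put $N=\lceil2\eta d\rceil$, and call $j$ \emph{heavy} if it has more than $N$ observed neighbors in $B$. Since $\|\wt A\one_B\|_2^2\le Cd\eta n$, there are at most $Cn/(\eta d)$ heavy indices. By the degree bound, at most $Cn/(\eta\nu d)\le n\ell^{O(1)}/m$ vertices have $\nu d/4$ or more heavy neighbors. We count these vertices as failures.

For late $j$, choose $F_\pm$ of size $N$. If $j$ is not heavy, include in $F_\pm$ all its regular neighbors in $B\cap V_\pm$. Let $H$ consist of the other regular neighbors in $V_+$. Put $Z_i''=\sum_{j\text{ late}}\xi_{ij}$.

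If $i\notin B$, use~\eqref{eq:mgf} with $\lambda=\ell/\Lambda_0$. Then $s\lambda^2\le C\ell$ and $e^{2\lambda}\le\ell^C$, with $C$ independent of $\gamma$. For $\gamma$ large,
\[
\Prob(Z_i''\le-\Lambda_0)\le\exp(-\ell+C\nu s\lambda^2e^{2\lambda})\le C/m.
\]
If $i\in B$ has fewer than $\nu d/4$ heavy neighbors, then
\[
\sum_{j\text{ late}}b_{ij}\ge c\nu d\,\frac{g(N/m)}N\ge c\nu\sqrt{s\ell/\eta}=c\ell^2\sqrt s.
\]
Taking $\lambda=s^{-1/2}$ gives $\Prob(Z_i''\le\ell\sqrt s)\le1/m$.

Outside an event of probability $o(1)$, the expected number of indices with $Z_i'+Z_i''\le0$ is therefore at most $n\ell^{O(1)}/m$. Markov's inequality proves (d).
\end{proof}

\subsection{Permanent Failure outside the Radius}\label{sec:failure}

\begin{theorem}[An accurate initialization that never recovers]\label{th:failure}
There are absolute constants $c_*,C_*>0$ with the following property. Suppose that Assumption~\ref{ass} holds and that $D\le c_*\Psi$. With high probability, there is an estimate $Q^{(0)}$ with $\delta_0\le C_*D/\Psi$ all of whose trajectories satisfy
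\[
\delta_1\ge1-\frac6m=1-o(1),
\qquad
\sup_{k\ge2}\bigl|\delta_k-\tfrac12\bigr|\le C\mu^{-5/4}=o(1).
\]
\end{theorem}

\begin{proof}
Take the options of Proposition~\ref{prop:steer}. Let $N_0$ and $b$ be as in Lemma~\ref{lem:assign}. Fix a deterministic set $T\subset[n]$ of size $\lceil300n\pi_0/b\rceil$. Then $p|T|\ge D$, and $|T|/n\le C_*D/\Psi\le1/20$ if $c_*$ is small.

\head{Step 1: The initialization}
Without changing the law of the data, write
\[
U_{ij}=\Gamma_{ji}^\top U_{ij}^0\Gamma_{ij},
\]
where $U^0$ has the same law as $U$, and the $\Gamma_{ij}$ are independent uniform elements of $\mathcal G$, one for each ordered pair. Let $\mathcal F$ be generated by $A$, $C$, $U^0$, and the auxiliary randomness of Proposition~\ref{prop:steer}. The options and the active pairs are $\mathcal F$-measurable. Given $\mathcal F$, the positions $u_{ij}^a$ of active pairs are independent and uniform on $S_{a+2}$.

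For $j\in T$ and $\omega\in[M]$, list the indices $i$ such that $\omega_i=\omega$ and $(i,j)$ is active. Empty the list if it has more than $N_0$ members. We say that $j$ \emph{serves} the indices that remain on its lists.

For each $a\in\{1,2\}$, regard a served index $i$ as a ball of color $\sigma_a(\omega_i)$ in the bin $u_{ij}^a\in S_{a+2}$. Add independent uniform dummy balls until every color in $S_a$ has $N_0$ balls. The rows of $Q_j^{(0)}$ indexed by $S_{a+2}$ are given by the bijection $S_{a+2}\to S_a$ of Lemma~\ref{lem:assign}. The rows indexed by $S_a$ are given by a fixed bijection $S_a\to S_{a+2}$, and all other rows agree with $I$. For $j\notin T$, put $Q_j^{(0)}=I$. Thus $\delta_0\le|T|/n$.

\head{Step 2: Every block is served often}
Let $n_i$ be the number of indices that serve $i$. Condition on the options alone. By Proposition~\ref{prop:steer}(b), this does not change the law of the active pairs. A pair $(i,j)$ is active with probability at least $p/20$. The number of other members of its list is independent of this event and has mean at most $6s$. So each $j\in T\setminus\{i\}$ serves $i$ with probability at least $p/40$.

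Each edge affects at most two of these events. For such read-$2$ families, the relative-entropy Chernoff bounds hold with the exponent halved \cite[Theorem~1.1]{GLSS}. Hence, with high probability, $p|T|/100\le n_i\le2p|T|$ for all $i$. In particular,
\[
3D\le bn_i\le CD.
\]

\head{Step 3: The scores}
Fix $i$, and condition on $\mathcal F$ and on $(\Gamma_{ji})_j$. The matrices $W_{ij}Q_j^{(0)}$, $j\ne i$, are then independent.

Let $\widehat Q_j=(\EE\Gamma_{ij})Q_j^{(0)}$. This doubly stochastic matrix does not depend on the chosen bijections, so it is deterministic. If $j$ does not serve $i$, it is the conditional mean of $\Gamma_{ij}Q_j^{(0)}$. If $j$ serves $i$, the conditional mean exceeds $\widehat Q_j$ by $b$ in the two entries that match the balls of $i$ to their colors. By symmetry among the other rows and colors, every other entry changes by at most $b/(M-1)$.

The conditional mean of $(WQ^{(0)})_i$ is therefore, up to an entrywise error $O(D/m)$,
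\[
\sum_{j}A_{ij}(1-C_{ij})\Gamma_{ji}^\top U_{ij}^0\widehat Q_j
+bn_i\sum_{a=1}^2e_ae_{\sigma_a(\omega_i)}^\top.
\]
Unconditionally, the first sum has independent terms with entries in $[0,1]$ and mean $\rho J$. Apply Bernstein's inequality to this sum, and conditionally to $(WQ^{(0)})_i$. With high probability, all entrywise deviations are $O(\sqrt{(s+D)\log n})=o(D)$. Since $|T|\le n/20$, with high probability every vertex also has at most $D/15$ uncorrupted neighbors in $T$. Thus, for all $i$,
\begin{equation}\label{eq:score}
(LQ^{(0)})_i=DI+(n-1)\rho J+bn_i\sum_{a=1}^2e_ae_{\sigma_a(\omega_i)}^\top+E_i,
\qquad\|E_i\|_{\max}\le D/10.
\end{equation}

\head{Step 4: The first update}
Consider block $j$, and abbreviate $\sigma_a=\sigma_a(\omega_j)$. In~\eqref{eq:score}, add $D/2$ to columns $1,2$ and subtract $D$ from columns $\sigma_1,\sigma_2$. This does not change the maximizers.

Call the following entries \emph{preferred}: $(1,\sigma_1)$, $(2,\sigma_2)$, the four entries of $\{\sigma_1,\sigma_2\}\times\{1,2\}$, and the diagonal entry in every other row. After the shift, each preferred entry exceeds each nonpreferred entry of its row by at least $D/2-D/5$. Exactly two permutations use only preferred entries: $R_{\omega_j}$, and the permutation obtained from it by exchanging rows $\sigma_1$ and $\sigma_2$. Any other permutation is strictly beaten by one of these two, namely one that contains all of its preferred entries.

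Every block of $Q^{(0)}$ fixes $1$ and $2$. The score of $R_{\omega_j}$ therefore exceeds that of the other candidate by
\[
\sum_iv^\top L_{ij}(e_{\sigma_1}-e_{\sigma_2})=\sum_ix_i\xi_{ij}(\omega_j),
\]
which is positive by Proposition~\ref{prop:steer}(c). Hence $Q_j^{(1)}=R_{\omega_j}$ for all $j$. By part (a), $\delta_1\ge1-6/m$.

\head{Conclusion}
We have $\dist(Q^{(1)},P)=4n$, and the average block of $Q^{(1)}$ is entrywise within $6/m$ of $\operatorname{diag}(0,0,1,\dots,1)$. Moreover, $Z_i(Q^{(1)})=\sum_j\xi_{ij}(\omega_j)$. By~\eqref{eq:confine}, Proposition~\ref{prop:steer}(d), and~\eqref{eq:mlarge},
\[
\dist(Q^{(2)},X)\le2nm^{-2/3}+o(w_0)=o(w_0).
\]
Proposition~\ref{prop:trap} keeps all later iterates within distance $w_0$ of $X$. Since $\delta(X)=1/2+O(1/n)$, the theorem follows.
\end{proof}

\begin{corollary}[Radius of attraction]\label{cor:radius}
Under Assumption~\ref{ass}, with high probability and for every tie-breaking rule,
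\[
c\min\{1,np\pi_0/\Psi\}\le\delta_\star\le C\min\{1,np\pi_0/\Psi\}.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:recovery} with $\epsilon=1/4$. The upper bound is Theorem~\ref{th:failure} if $D\le c_*\Psi$, and is trivial otherwise.
\end{proof}

\head{Replacing $m$ by $\log m$}
If $m^2\ell=O(d)$, then $\log m=o(np\pi_0^2)$ is equivalent to $\Psi=o(D)$. Under Assumption~\ref{ass}, Theorem~\ref{th:recovery} then gives $\sup_{k\ge1}\delta_k=o(1)$ and exact recovery throughout the majority basin.

Conversely, let $m^2\ell\gg d$ and $(\log n)^3\ll m\le d$. Choose $\pi_0$ so that $\max\{\sqrt{d\ell},(\log n)^3\}\ll D\ll\Psi$. Then Assumption~\ref{ass} holds and $\log m=o(np\pi_0^2)$, but Theorem~\ref{th:failure} gives a permanently failing trajectory with $\delta_0=o(1)$.

\appendix

\section{Gapped Bisections with Few Exceptions}\label{sec:appendix}

We prove Proposition~\ref{prop:gap}; the notation here is local to the appendix. As in~\cite{DGZ}, we combine a second moment, Lindeberg replacement, and concentration, the last in the manner of Frieze~\cite{Fr}. The Gaussian representation of the fields is standard~\cite{ADLO}, and log-concavity is used for this problem in~\cite{GL,MSS}. Two further points give the required accuracy. A suitable exponential weight makes the Gaussian second moment elementary, and averaging over the signs cancels the third-order replacement error.

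Put $\beta=\Delta^{1/30}$ and $t=n\beta^6/\Delta=n\Delta^{-4/5}$. Since $\Delta\le4n$, both $\beta^2$ and $\log n$ are $O(t)$. With $z$ standard normal, define
\[
\chi(u)=\frac1{1+e^{-\beta(u-4h)}},\qquad
a=\frac{\EE z\chi(z)}{\EE\chi(z)},\qquad
\varphi(u)=\chi(u)e^{-au/2}.
\]
The function $\varphi$ is log-concave, and $|\varphi^{(k)}|\le C\beta^k\varphi$ for $k\le6$. For a symmetric matrix $Y$, let $w_Y(x)=\prod_i\varphi(x_i(Yx)_i)$.

Let $\mathsf Y$ be a symmetric matrix with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. Put $M_1=\EE w_{\mathsf Y}(x)$ and $M_2(q)=\EE w_{\mathsf Y}(x)w_{\mathsf Y}(x')$, where $q=\langle x,x'\rangle/n$.

\begin{lemma}[Gaussian moments]\label{lem:gauss}
For a sufficiently small absolute $h>0$, we have $M_1\ge c^n$ and $\EE_qM_2(q)\le n^CM_1^2$, where $q$ is the overlap of two independent uniform sign vectors.
\end{lemma}

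\begin{proof}
As $(h,1/\beta)\to(0,0)$, the function $\chi$ tends boundedly and almost everywhere to $\one_{(0,\infty)}$, and $a\to\sqrt{2/\pi}$. We call this the \emph{limiting case}. By sign invariance, take $x=\one$.

\head{Step 1: First moment}
The row sums of $\mathsf Y$ are distributed as $(z_i+\zeta)_i$, with independent $z_i\sim N(0,1)$ and $\zeta\sim N(0,1/n)$. Thus $M_1=\EE_\zeta(\EE_z\varphi(z+\zeta))^n$. By Jensen's inequality,
\[
\EE\varphi(z+u)=e^{-u^2/2}\,\EE\bigl[\chi(z)e^{(u-a/2)z}\bigr]\ge e^{-u^2/2+a(u-a/2)}\,\EE\chi(z).
\]
Integrating over $\zeta$ gives
\begin{equation}\label{eq:M1}
M_1\ge2^{-1/2}\bigl(e^{-a^2/4}\,\EE\chi(z)\bigr)^n.
\end{equation}

\head{Step 2: Large overlaps}
By Cauchy--Schwarz, $M_2(q)\le M_2(1)=\EE k(\zeta)^n$, where $k(u)=\EE\varphi(z+u)^2$ is log-concave. In the limiting case $k(u)=e^{a^2/2-au}\Phi(u-a)$, with $\Phi$ the normal distribution function. We have $\log\Phi(y)\le-\log2+ay$, with equality only at $y=0$. Hence, in the limiting case,
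\[
\max_u\bigl(\log k(u)-u^2/2\bigr)<-\log2-a^2/2.
\]
Bound $\log k$ by its tangent at the limiting maximizer, and integrate over $\zeta$. The resulting bound on $\frac1n\log M_2(1)$ converges to the maximum above. By~\eqref{eq:M1}, there is an absolute $c_0>0$ such that $M_2(1)\le2(2e^{-c_0})^nM_1^2$ for all small $h$ and large $\beta$. We can therefore fix $q_0<1$ so that the overlaps $|q|>q_0$ contribute $O(M_1^2)$.

\head{Step 3: A bound for the other overlaps}
The signs of $x'$ divide $[n]$ into two classes, of sizes $\alpha n$ for $\alpha=(1\pm q)/2$. Let $A_i$ and $B_i$ be the sums of row $i$ over its own class and over the other class. Then $M_2(q)$ is the expectation of
\[
\Xi=\prod_i\varphi(A_i+B_i)\varphi(A_i-B_i).
\]
Within a class, $(A_i)$ is distributed as $(\sqrt\alpha z_i+\zeta)$, independently of the other class and of $B$.

We claim that the $B_i$ may be replaced by independent $N(0,1-\alpha)$ variables at the cost of a factor $n^C$. In both models, subtracting the two class averages leaves a vector $B^\circ$ with the same law, independent of those averages. The function $\Xi$ is even and log-concave in $B$. By Pr\'ekopa's theorem, its expectation given the averages is even and log-concave, so it is largest when they vanish. In the independent model, both class sums are at most $1/\beta$ in absolute value with probability at least $n^{-C}$. On this event $\Xi(B)\ge c\,\Xi(B^\circ)$, since $\log\Xi$ is $C\beta$-Lipschitz in the $\ell_1$ norm. This proves the claim.

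Now let $A\sim N(0,\alpha)$ and $B\sim N(0,1-\alpha)$ be independent scalars, and put
\[
P_\alpha=\EE\chi(A+B)\chi(A-B),\qquad
m_\alpha=P_\alpha^{-1}\,\EE\bigl[A\chi(A+B)\chi(A-B)\bigr].
\]
We have shown that $M_2(q)\le n^C\prod_\alpha\EE k_\alpha(\zeta)^{\alpha n}$, where
\[
k_\alpha(u)=\EE\varphi(A+u+B)\varphi(A+u-B)
=e^{-u^2/(2\alpha)}\,\EE\bigl[\chi(A+B)\chi(A-B)e^{(u/\alpha-a)A}\bigr].
\]
This function is log-concave. The tangent at $u=a\alpha$ gives
\[
\alpha\log k_\alpha(u)\le\alpha\log P_\alpha-a^2\alpha^2/2+(m_\alpha-a\alpha)(u-a\alpha).
\]
The overlap $q$ has probability at most $\exp(-n\sum_\alpha\alpha\log2\alpha)$. Integrating over $\zeta$ and using~\eqref{eq:M1}, we see that it contributes at most $n^CM_1^2e^{nR(q)}$, where
\[
R(q)=\sum_{\alpha=(1\pm q)/2}\Bigl[\alpha\log\frac{P_\alpha}{2\alpha(\EE\chi(z))^2}+\frac{(m_\alpha-2a\alpha)^2}2\Bigr]-\frac{a^2q^2}2.
\]
The function $R$ is even. At $q=0$, the variables $A\pm B$ are independent standard normals. So $P_{1/2}=(\EE\chi(z))^2$, $m_{1/2}=a$, and $R(0)=0$ exactly.

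\head{Step 4: The sign of $R$}
Consider the limiting case, and write $q=\sin(\pi r/2)$ with $0<r<1$. Integrating over the wedge $A>|B|$ in polar coordinates gives $P_\alpha=(1\pm r)/4$ and $m_\alpha=a(1\pm q)/(1\pm r)$. Thus the limit of $R$ is
\[
R_0(q)=-\sum_\pm\frac{1\pm q}2\log\frac{1\pm q}{1\pm r}
+\frac{a^2q^2}2\Bigl[\sum_\pm\Bigl(\frac{r(1\pm q)}{q(1\pm r)}\Bigr)^2-1\Bigr].
\]
We have $q\ge(3r-r^3)/2$. Indeed, the difference vanishes at $0$, vanishes with its derivative at $1$, and is first concave and then convex on $[0,1]$. For fixed $r$, the last sum decreases in $q$. At $q=(3r-r^3)/2$ it equals
\[
\frac{8-6r^2+2r^4}{9-6r^2+r^4}\le1.
\]
Pinsker's inequality now gives $R_0(q)\le-(q-r)^2/2\le-cq^2$ for $q\le q_0$.

Differentiating the Gaussian densities in $\alpha$ shows that $R\to R_0$ in $C^2([-q_0,q_0])$. Both functions vanish with their first derivatives at zero. Hence $R\le0$ on this interval for small $h$ and large $\beta$. Summing over at most $n+1$ overlaps completes the proof.
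\end{proof}

\begin{lemma}[Replacement of one row]\label{lem:lind}
Let $N\le n$, and let $F>0$ on $\mathbb R^N$ have all partial derivatives of order $k\le6$ bounded in absolute value by $C\beta^kF$. Let $y$ have independent centered coordinates of variance $1/n$, bounded by $4/\sqrt\Delta$. Let $\mathsf y\sim N(0,I/n)$. Then
\[
\EE F(y)=\bigl(1+O(\beta^3/\sqrt\Delta)\bigr)\EE F(\mathsf y).
\]
If $F$ is even, the relative error is $O(\beta^6/\Delta)$.
\end{lemma}

\begin{proof}
Moving one coordinate by $u$ changes $F$ by a factor of at most $e^{C\beta|u|}$. A coordinate $u$ of either vector satisfies $\EE|u|^ke^{C\beta|u|}\le C\Delta^{1-k/2}/n$ for $k=2,3,4$. Replace the coordinates one at a time. By Taylor's formula, each replacement has relative error $O(\beta^3/(n\sqrt\Delta))$. This proves the first claim, and shows that all intermediate expectations are comparable.

For even $F$, expand to fourth order. The remainders sum to $O(\beta^4/\Delta)\EE F(\mathsf y)$. The $j$th cubic term is $O(1/(n\sqrt\Delta))$ times the expectation of $\partial_j^3F$ at a hybrid vector whose $j$th coordinate is zero. Making all its other coordinates Gaussian changes this expectation by $O(\beta^6/\sqrt\Delta)\EE F(\mathsf y)$, by the same replacement argument. The result is zero, because $\partial_j^3F$ is odd. Sum over $j$.
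\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix $h$ as in Lemma~\ref{lem:gauss}. Put $Y=(K-\EE K)/\sqrt\Delta$, $f_i(x)=x_i(Yx)_i$, and $w=w_Y$. Write $\EE_x$ for the uniform average over sign vectors.

\head{Step 1: Transfer of the moments}
Fix the products $x_ix_i'$. Then $w(x)$ and $w(x)w(x')$ are functions of the variables $x_ix_jY_{ij}$. Each variable occurs in at most four factors, so the derivative bounds of Lemma~\ref{lem:lind} hold.

Replace the rows $(x_kx_jY_{kj})_{j<k}$ by Gaussian rows, in the order $k=n,\dots,2$. When row $k$ is replaced, $x_k$ occurs in that row only. Averaging over $x_k$ thus makes the function of that row even, and the relative error is $O(\beta^6/\Delta)$. Inserting the Gaussian diagonal costs a further factor $(1+O(\beta^2/n))^n$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:moments}
\EE_x\EE w(x)=e^{O(t)}M_1,\qquad
\EE\bigl(\EE_xw(x)\bigr)^2\le e^{Ct}M_1^2.
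\end{equation}

By the first part of Lemma~\ref{lem:lind}, applied to a full row, flipping one sign changes $\log\EE w(x)$ by $O(\beta^3/\sqrt\Delta)$. Also, $\EE w(x)$ is the same for all balanced $x$, and
\[
\EE_x\exp\Bigl(C\beta^3\Delta^{-1/2}\Bigl|\sum_ix_i\Bigr|\Bigr)\le2e^{Ct}.
\]
Hence $\EE w(x)\ge e^{-Ct}M_1$ for balanced $x$.

\head{Step 2: Few violations with probability $e^{-Ct}$}
Let $\mathcal V(x)=|\{i:f_i(x)<3h\}|$, and put
\[
\varphi^*(u)=\varphi(u)\Bigl(1+\frac4{1+e^{\beta(u-3h)}}\Bigr).
\]
The corresponding weight satisfies $w^*\ge e^{\mathcal V}w$. The function $\varphi^*$ obeys the same derivative bounds as $\varphi$, and $\varphi^*\le\varphi+4e^{-\beta h}$. By Minkowski's inequality in $\zeta$, its Gaussian first moment is at most $(M_1^{1/n}+4e^{-\beta h})^n\le e^{Ct}M_1$. Step~1 applied to $w^*$ then gives $\EE_x\EE[e^{\mathcal V}w]\le e^{Ct}M_1$.

A fraction at least $c/\sqrt n$ of all sign vectors is balanced. For a large constant $C'$, the variable
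\[
Z=\EE_x\bigl[w(x)\one\{x\text{ balanced},\ \mathcal V(x)\le C't\}\bigr]
\]
therefore has mean at least $e^{-Ct}M_1$. By~\eqref{eq:moments} and Cauchy--Schwarz, $\Prob(Z>0)\ge e^{-Ct}$.

\head{Step 3: Concentration}
Let $\psi(u)=\min\{1,(3h-u)_+/h\}$ and
\[
V=\min_{x\text{ balanced}}\sum_i\psi(f_i(x))^2.
\]
Step~2 shows that $\Prob(V\le C't)\ge e^{-Ct}$. Let $V^{ij}$ be the value of $V$ after $Y_{ij}=Y_{ji}$ is replaced by an independent copy $Y_{ij}'$. Evaluate at a minimizer $x$ for $V$, and write $\psi_i=\psi(f_i(x))$. Since $\psi$ is Lipschitz,
\[
(V^{ij}-V)_+^2\le C(\psi_i^2+\psi_j^2+1/\Delta)(Y_{ij}'-Y_{ij})^2.
\]
Averaging over the copies gives
\[
\sum_{i<j}\EE'(V^{ij}-V)_+^2\le C\Bigl(V+\frac n\Delta+\Sigma\Bigr),
\qquad
\Sigma:=\sum_i\Bigl(\sum_jY_{ij}^2-4\Bigr)_+.
\]
Split each inner sum into $j<i$ and $j>i$. By Bernstein's inequality, each half exceeds $2+u$ with probability at most $e^{-c\Delta(1+u)}$ for $u\ge0$. Halves of the same kind are independent. Hence Cauchy--Schwarz gives $\log\EE e^\Sigma\le Cn/\Delta$.

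The symmetrized logarithmic Sobolev inequality \cite[Theorem~6.15]{BLM} gives, for $\lambda>0$,
\[
\mathrm{Ent}(e^{-\lambda V})\le\lambda^2\,\EE\Bigl[e^{-\lambda V}\sum_{i<j}(V^{ij}-V)_+^2\Bigr].
\]
Put $H(\lambda)=\log\EE e^{-\lambda V}$, so that the left side equals $e^H(\lambda H'-H)$. The variational formula for entropy gives
\[
e^{-H}\,\EE[\Sigma e^{-\lambda V}]\le\lambda H'-H+\log\EE e^\Sigma.
\]
For $\lambda$ at most a small constant $\lambda_0$, the entropy term can be absorbed on the left. We obtain $(H/\lambda)'\le C(-H'+n/\Delta)$. Integrating over $(0,\lambda_0)$ yields
\[
\EE V\le C\bigl(-H(\lambda_0)+n/\Delta\bigr)\le Ct,
\]
where the last inequality uses $\Prob(V\le C't)\ge e^{-Ct}$.

By Markov's inequality, $V\le n\Delta^{-2/3}$ with high probability. A minimizer $x$ has $f_i(x)>2h$ for all but at most $V$ indices. Since $x$ is balanced, $|((\EE K)x)_i|\le4$. Hence $x_i(Kx)_i\ge2h\sqrt\Delta-4\ge h\sqrt\Delta$ whenever $f_i(x)>2h$.
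\end{proof}

\end{document}
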